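\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}

\title{A short proof of the nonparametric LAN expansion\\
for discretely observed diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a diffusion on $[0,1]$ with reflecting endpoints and unknown drift
$b$, observed at multiples of a fixed time $\Delta>0$. Wang (2019) proved that
its transition densities depend analytically on $b$, and deduced local
asymptotic normality (LAN). We give a short proof of both results. It rests on
one elementary estimate: the $H^1$-norm of the transition density at time $t$
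is $O(t^{-3/4})$. This is integrable at $t=0$, so Duhamel's formula can be
iterated directly, without regularisation or parabolic regularity theory. The
proof applies to all bounded measurable drifts and directions.
\end{abstract}

\section{Introduction}

Let $(X_t:t\ge0)$ solve the stochastic differential equation
\[
dX_t=b(X_t)\,dt+\sqrt2\,dW_t
\]
on $[0,1]$, with reflection at the endpoints. We wish to infer the function $b$
from the \emph{low frequency} sample
\[
X^{(n)}=(X_0,X_\Delta,\dots,X_{n\Delta}),
\]
in which $\Delta>0$ stays fixed as $n\to\infty$.

Minimax rates for this problem are due to Gobet, Hoffmann and Rei\ss\
\cite{GHR}, and posterior contraction rates to Nickl and S\"ohl \cite{NS}.
Questions of efficiency require a local expansion of the likelihood. For
parametric models, Gobet \cite{Gobet} obtained one at high frequency by
Malliavin calculus, and Dacunha-Castelle and Florens-Zmirou \cite{DF} studied
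the discrete likelihood for smooth drifts on $\R$ through a Brownian bridge
representation. The LAN property of the present model was proved by Wang
\cite{Wang}, for $C^1$ drifts vanishing at the endpoints.

The main step in \cite{Wang} is to differentiate the transition density
$p_{\Delta,b}(x,y)$ with respect to $b$, and the obstacle is the singularity of
$p_{t,b}$ at $t=0$. Wang smooths the initial point mass and applies H\"older
maximal regularity for parabolic equations. Eigenvalue and eigenfunction
estimates, heat kernel bounds and interpolation then yield bounds which survive
the removal of the smoothing. Giordano and Wang \cite{GW} later extended this
regularisation method to an unknown diffusivity in dimensions up to three.
Related results for transition \emph{operators}, rather than pointwise values
of the densities, were obtained by Koltai, Lie and Plonka \cite{KLP} from
Girsanov's formula and by Nickl \cite{Nickl} from a perturbation identity.

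The purpose of this paper is to prove both theorems of \cite{Wang} without that
machinery. We use two observations.
\begin{itemize}
\item The singularity is integrable in $H^1$. Indeed, the energy identity and
the Riesz representation theorem give
\[
\sup_y\|p_{t,b}(\cdot,y)\|_{H^1}\lesssim t^{-3/4}.
\]
This one bound controls both the first term of the Duhamel series and the
passage from each term to the next. Analyticity, the formula for the score and
the bounds on all derivatives can then be read off the series.
\item The remainder in the LAN expansion is bounded. Since likelihood ratios
have mean one, the expansion itself forces the score to be asymptotically
normal, and no martingale central limit theorem is needed.
\end{itemize}
We never differentiate the drift or use its boundary values. The results
therefore hold for bounded measurable drifts, which includes the extension to
$H^1$ suggested in \cite[Section 2.1]{Wang}.

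The tools are classical. The series is the perturbation series of semigroup
theory \cite{Phillips}, and its terms are the unregularised versions of those
in \cite{Wang}. It also underlies the parametrix method and the theory of
gradient perturbations \cite{Friedman,JS,KKM}, where it is controlled through
pointwise bounds on a reference kernel and its gradient. We borrow the Gamma
function bookkeeping from the parametrix method, but need no such pointwise
bounds. Constructing a heat kernel from an $L^2\to L^\infty$ estimate goes back
to Nash \cite{Nash}; see \cite[Chapter 2]{Davies}. The fact that a quadratic
expansion with non-random information forces a Gaussian limit belongs to
Le~Cam's theory \cite[Chapter 6]{LY}. Our contribution is to show that these
tools, used in $H^1$, suffice.

Section \ref{sec:main} states the two theorems and derives the second from the
first. Section \ref{sec:local} obtains the first from the $H^1$ bound, and
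Section \ref{sec:kernel} proves that bound. No result of \cite{Wang} is used.

\section{Main results}\label{sec:main}

\subsection{The reflected diffusion model}\label{sec:model}

Function spaces are over $[0,1]$, and $L^\infty$ denotes the bounded Borel
functions. For $b\in L^\infty$ we consider
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sqrt2\,dW_t+dK^0_t-dK^1_t,\qquad X_t\in[0,1],
\end{equation}
where $W$ is a Brownian motion and $K^a$ is a continuous, adapted,
non-decreasing process that grows only when $X_t=a$. For $b=0$ this is
reflected Brownian motion, whose law at any time $t>0$ is a folded Gaussian and
so has a positive density. By Girsanov's theorem \cite[Section 3.5]{KS},
\eqref{eq:sde} has a weak solution from each starting point, unique in law. It
is a continuous Markov process, and its law on any bounded time interval is
equivalent to that for $b=0$.

We write $\E_{x,b}$ for expectation when $X_0=x$, and put
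\begin{equation}\label{eq:def}
P_{t,b}f(x)=\E_{x,b}f(X_t)=\int_0^1p_{t,b}(x,y)f(y)\,dy,
\qquad
\mu_b(x)=\frac{e^{\int_0^xb}}{\int_0^1e^{\int_0^zb}\,dz}.
\end{equation}
Proposition \ref{prop:key} shows that the densities $p_{t,b}$ exist, are
continuous and positive, and are reversible with respect to $\mu_b$. In
particular $\mu_b$ is invariant. As in \cite{Wang}, $\PP_b$ is the law of
$(X_{i\Delta}:i\ge0)$ when $X_0\sim\mu_b$, and $\E_b$ is its expectation. The
likelihood of the sample is thus
\begin{equation}\label{eq:lik}
\mu_b(X_0)\prod_{i=1}^np_{\Delta,b}(X_{(i-1)\Delta},X_{i\Delta}).
\end{equation}

\subsection{Analyticity of the transition densities}

Given $b,h\in L^\infty$ and $x,y\in[0,1]$, let
\[
\Phi(\eta)=\Phi_{b,h,x,y}(\eta)=p_{\Delta,b+\eta h}(x,y),\qquad\eta\in\R.
\]

\begin{thm}\label{thm:analytic}
For all $b,h\in L^\infty$ and $x,y\in[0,1]$, the function $\Phi$ is the sum of
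a power series converging on all of $\R$, and
\begin{equation}\label{eq:derivative}
\Phi'(0)=\int_0^\Delta P_{\Delta-s,b}\big[h\,\partial_1p_{s,b}(\cdot,y)\big](x)\,ds,
\end{equation}
where the integral converges absolutely. For each $B<\infty$ there is a
constant $C=C(B,\Delta)$ such that, whenever $\|b\|_{L^1}\le B$,
\begin{equation}\label{eq:coefficients}
\sup_{x,y\in[0,1]}\frac{|\Phi^{(k)}(0)|}{k!}
\le\frac{C^{k+1}\|h\|_{L^2}^k}{\Gamma\big((k+1)/4\big)},\qquad k\ge0.
\end{equation}
\end{thm}

This contains Theorem 1 of \cite{Wang}, where $b$ and $h$ are $C^1$ functions
vanishing at the endpoints and the derivatives are bounded uniformly over
$\|b\|_{C^1}\le B$ and $\|h\|_{H^1}\le1$. Summing \eqref{eq:coefficients} over
$k\ge2$ also shows that $b\mapsto p_{\Delta,b}(x,y)$ is Fr\'echet
differentiable, with remainder $O(\|h\|_{L^2}^2)$ uniformly in $x,y$.

\subsection{LAN expansion}

The score operator and the LAN norm are
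\[
A_bh(x,y)=\frac{\Phi_{b,h,x,y}'(0)}{p_{\Delta,b}(x,y)},\qquad
\|h\|_{LAN}^2=\int_0^1\!\!\int_0^1\big(A_bh(x,y)\big)^2
\mu_b(x)p_{\Delta,b}(x,y)\,dx\,dy.
\]
By Theorem \ref{thm:analytic}, $A_b$ is linear and
$\|A_bh\|_\infty\le c_b\|h\|_{L^2}$. The information operator $A_b^*A_b$
discussed in \cite[Section 2.4]{Wang} therefore extends to a bounded operator
on $L^2$. The following statement contains the main result, Theorem 2, of
\cite{Wang}.

\begin{thm}[LAN expansion]\label{thm:lan}
Let $b,h\in L^\infty$ and
$S_n=n^{-1/2}\sum_{i=1}^nA_bh(X_{(i-1)\Delta},X_{i\Delta})$. As $n\to\infty$,
\begin{equation}\label{eq:lan}
\log\frac{d\PP_{b+h/\sqrt n}}{d\PP_b}(X^{(n)})
=S_n-\frac12\|h\|_{LAN}^2+o_{\PP_b}(1),
\end{equation}
and under $\PP_b$,
\begin{equation}\label{eq:clt}
S_n\xrightarrow{\ d\ }N\big(0,\|h\|_{LAN}^2\big).
\end{equation}
\end{thm}

\subsection{Proof of the LAN expansion}

We take Theorem \ref{thm:analytic} for granted until Section \ref{sec:local}.
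Put $\sigma^2=\|h\|_{LAN}^2$ and $q_k(x,y)=\Phi^{(k)}_{b,h,x,y}(0)/k!$. Then
$p_{\Delta,b+\eta h}=\sum_k\eta^kq_k$, uniformly in $(x,y)$ and in bounded
$\eta$. Integrating in $y$ and comparing coefficients gives
$\int_0^1q_2(x,y)\,dy=0$. The function $q_0=p_{\Delta,b}$ is continuous and
positive, hence bounded away from zero. So, uniformly on $[0,1]^2$ as
$\eta\to0$,
\begin{equation}\label{eq:log}
\log\frac{p_{\Delta,b+\eta h}}{p_{\Delta,b}}=\eta A_bh+\eta^2g+O(|\eta|^3),
\qquad g=\frac{q_2}{q_0}-\frac12(A_bh)^2,
\end{equation}
where $g$ is bounded and $\E_b\,g(X_0,X_\Delta)=-\sigma^2/2$. From
\eqref{eq:def} we also have
$|\log(\mu_{b+\eta h}/\mu_b)|\le2|\eta|\|h\|_{L^1}$.

Fix $\theta\in\R$ and take $\eta=\theta/\sqrt n$. By \eqref{eq:lik} and
\eqref{eq:log},
\begin{equation}\label{eq:theta}
\log\frac{d\PP_{b+\theta h/\sqrt n}}{d\PP_b}(X^{(n)})
=\theta S_n-\frac{\theta^2\sigma^2}2+r_n(\theta),
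\end{equation}
where, with a non-random constant in the $O$-term,
\[
r_n(\theta)=\theta^2\Big(\frac1n\sum_{i=1}^ng(X_{(i-1)\Delta},X_{i\Delta})
+\frac{\sigma^2}2\Big)+O(n^{-1/2}).
\]
The stationary chain $(X_{i\Delta})$ is ergodic, because its transition density
is bounded below by a positive constant. The ergodic theorem gives
$r_n(\theta)\to0$ almost surely, and the case $\theta=1$ is \eqref{eq:lan}.

The likelihood ratio in \eqref{eq:theta} has mean one, so
\[
\E_b\,e^{\theta S_n+r_n(\theta)}=e^{\theta^2\sigma^2/2}.
\]
For each $\theta$, the variables $r_n(\theta)$ are bounded by a constant
independent of $n$. Hence $\sup_n\E_b\,e^{\theta S_n}<\infty$ for every
$\theta$. By the Cauchy--Schwarz inequality and bounded convergence,
\[
\big|\E_b\,e^{\theta S_n}-e^{\theta^2\sigma^2/2}\big|^2
\le\E_b\,e^{2\theta S_n}\cdot\E_b\big(1-e^{r_n(\theta)}\big)^2\longrightarrow0.
\]
Pointwise convergence of moment generating functions on $\R$ implies
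convergence in distribution \cite{Curtiss}. This proves \eqref{eq:clt},
including the case $\sigma=0$.\qed

\section{Series expansion of the transition densities}\label{sec:local}

\subsection{Preliminaries and the key estimate}

We identify each $f\in H^1$ with its continuous version and set
$\|f\|_{H^1}^2=\|f\|_{L^2}^2+\|f'\|_{L^2}^2$. Integrating
$f(x)^2=f(z)^2+2\int_z^xff'$ over $z$ yields
\begin{equation}\label{eq:sup}
\|f\|_\infty^2\le3\|f\|_{L^2}\|f\|_{H^1}.
\end{equation}
For $a,t>0$ let $\rho_a(t)=t^{a-1}/\Gamma(a)$. Euler's Beta integral reads
\begin{equation}\label{eq:beta}
\int_0^t\rho_c(t-s)\rho_a(s)\,ds=\rho_{a+c}(t),\qquad a,c>0.
\end{equation}
Finally, let $\cL_bf=f''+bf'$ on the domain
$\cD=\{f\in H^2:f'(0)=f'(1)=0\}$, which is the same for all $b$.

The next proposition is proved in Section \ref{sec:kernel}. Its first two parts
are standard qualitative facts, and the third is the only estimate we need.

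\begin{prop}\label{prop:key}
Let $b\in L^\infty$ with $\|b\|_{L^1}\le B$.
\begin{enumerate}
\item The transition densities exist, are positive and jointly continuous in
$(t,x,y)\in(0,\infty)\times[0,1]^2$, and satisfy
$\mu_b(x)p_{t,b}(x,y)=\mu_b(y)p_{t,b}(y,x)$.
\item $(P_{t,b})$ is a strongly continuous semigroup on $L^2$ with generator
$(\cL_b,\cD)$. The map $(t,f)\mapsto P_{t,b}f$ sends $(0,\infty)\times L^2$
into $\cD$ and is continuous into $H^1$. For $s,t>0$ we have
$p_{t+s,b}(\cdot,y)=P_{t,b}[p_{s,b}(\cdot,y)]$.
\item There is $M=M(B,\Delta)$ such that
\begin{equation}\label{eq:key}
\sup_{y\in[0,1]}\|p_{t,b}(\cdot,y)\|_{H^1}\le M\rho_{1/4}(t),
\qquad0<t\le\Delta.
\end{equation}
\end{enumerate}
\end{prop}

\subsection{Duhamel's formula for the transition densities}

Fix $y\in[0,1]$ and $b,h\in L^\infty$ with $\|b\|_{L^1}\le B$. For any drift
$d\in L^\infty$ write $u_d(t)=p_{t,d}(\cdot,y)$. For measurable
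$u:(0,\Delta]\to H^1$ define
\[
(Vu)(t)=\int_0^tP_{t-s,b}\big[h\,\partial_xu(s)\big]\,ds.
\]

\begin{lem}\label{lem:V}
If $a>0$ and $\|u(t)\|_{H^1}\le\rho_a(t)$ on $(0,\Delta]$, then this integral
converges absolutely in $H^1$, and
\[
\|(Vu)(t)\|_{H^1}\le M\|h\|_{L^2}\,\rho_{a+1/4}(t),\qquad0<t\le\Delta.
\]
\end{lem}

\begin{proof}
By part 2 of Proposition \ref{prop:key}, the integrand is jointly measurable in
$(s,t)$. Since $P_{t,b}f=\int_0^1p_{t,b}(\cdot,z)f(z)\,dz$, Minkowski's
inequality and \eqref{eq:key} give
\[
\|P_{t,b}f\|_{H^1}\le M\rho_{1/4}(t)\|f\|_{L^1}.
\]
Now use $\|h\,\partial_xu(s)\|_{L^1}\le\|h\|_{L^2}\rho_a(s)$ and
\eqref{eq:beta}.
\end{proof}

\begin{lem}\label{lem:duhamel}
For $\eta\in\R$ and $d=b+\eta h$, we have $u_d=u_b+\eta Vu_d$ on $(0,\Delta]$.
\end{lem}

\begin{proof}
Fix $t$ and let $F(s)=P_{t-s,b}u_d(s)$ for $0<s\le t$. By part 2 of Proposition
\ref{prop:key}, $u_d$ takes values in $\cD$ and is continuously differentiable
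in $L^2$ for $s>0$, with derivative $\cL_du_d$. As $\cD$ is also the domain of
$\cL_b$, the product rule gives, in $L^2$,
\[
\frac{d}{ds}F(s)=P_{t-s,b}(\cL_d-\cL_b)u_d(s)
=\eta P_{t-s,b}\big[h\,\partial_xu_d(s)\big].
\]
This is integrable over $(0,t)$, by Lemma \ref{lem:V} and \eqref{eq:key} for
the drift $d$. Since $F(t)=u_d(t)$, it remains to check that $F(0+)=u_b(t)$.
Reversibility for the drift $d$ gives
\[
F(s)(x)=\int_0^1p_{t-s,b}(x,z)p_{s,d}(z,y)\,dz
=\mu_d(y)\,\E_{y,d}\Big[\frac{p_{t-s,b}(x,X_s)}{\mu_d(X_s)}\Big].
\]
The paths and the densities are continuous, so as $s\downarrow0$ the right side
tends to $p_{t,b}(x,y)$. The convergence is bounded, and hence also holds in
$L^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:analytic}}

Let $\eta\in\R$ and $d=b+\eta h$. Iterating Lemma \ref{lem:duhamel} gives
\[
u_d=\sum_{k=0}^{m-1}\eta^kV^ku_b+\eta^mV^mu_d,\qquad m\ge1.
\]
Let $M_d$ be the constant in \eqref{eq:key} for the drift $d$. Applying Lemma
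\ref{lem:V} $k$ times, we find
\begin{equation}\label{eq:iterate}
\|(V^ku_d)(\Delta)\|_{H^1}
\le M_d\,\big(M\|h\|_{L^2}\big)^k\,
\frac{\Delta^{(k-3)/4}}{\Gamma\big((k+1)/4\big)}.
\end{equation}
The Gamma function grows faster than any exponential, so
$\eta^m(V^mu_d)(\Delta)\to0$ in $H^1$. By \eqref{eq:sup} we may evaluate at
$x$, which yields
\[
\Phi(\eta)=\sum_{k=0}^\infty\eta^k\,(V^ku_b)(\Delta)(x)
\qquad\text{for every }\eta\in\R.
\]
The coefficient of $\eta$ is the right side of \eqref{eq:derivative}. The bound
\eqref{eq:coefficients} follows from \eqref{eq:sup} and \eqref{eq:iterate} with
$d=b$ and $M_d=M$.\qed

\section{Analysis of $\cL_b$ and $(P_{t,b}:t\ge0)$}\label{sec:kernel}

It remains to prove Proposition \ref{prop:key}. We drop the index $b$, and
write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and
norm of $L^2(\mu)$. Constants in $\lesssim$ depend only on $B$ and $\Delta$.
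By \eqref{eq:def} we have $e^{-B}\le\mu\le e^B$, so
$\|f\|\lesssim\|f\|_{L^2}\lesssim\|f\|$. As $\Delta$ is arbitrary, it is enough
to consider times in $(0,\Delta]$.

\subsection{The semigroup generated by $\cL_b$}

The weight $\mu$ is positive and Lipschitz, and $\cL f=(\mu f')'/\mu$. Thus
$(\cL,\cD)$ is a regular Sturm--Liouville operator with Neumann conditions.
Such an operator is self-adjoint in $L^2(\mu)$ and has an orthonormal basis of
eigenfunctions $e_j\in\cD$ \cite[Chapter 9]{Teschl}. Integration by parts gives
$\langle-\cL f,f\rangle=\|f'\|^2$ on $\cD$, so the eigenvalues $\lambda_j$ are
non-positive. We need no other information about the eigenpairs.

The semigroup generated by $\cL$ is
$T_tf=\sum_je^{\lambda_jt}\langle f,e_j\rangle e_j$. For $t>0$ it consists of
self-adjoint contractions mapping $L^2(\mu)$ into $\cD$, and
\[
\|(T_tf)'\|^2=\sum_j|\lambda_j|e^{2\lambda_jt}\langle f,e_j\rangle^2
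\le t^{-1}\|f\|^2.
\]
Together with \eqref{eq:sup}, this gives
\begin{equation}\label{eq:smoothing}
\|T_tf\|_{H^1}\lesssim t^{-1/2}\|f\|,\qquad
\|T_tf\|_\infty\lesssim t^{-1/4}\|f\|.
\end{equation}
Writing $T_t=T_\varepsilon T_{t-\varepsilon}$, we see that $(t,f)\mapsto T_tf$
is continuous into $H^1$ for $t>0$.

We recall why $T_t$ is the transition semigroup, that is, why
\begin{equation}\label{eq:identify}
\E_xf(X_t)=T_tf(x)\qquad\text{for all }f\in C([0,1])\text{ and }x\in[0,1].
\end{equation}
It\^o's formula holds for functions with an absolutely continuous derivative
\cite[Section 3.7]{KS}. It shows that $e^{-\lambda_jt}e_j(X_t)$ is a
martingale, since $e_j'$ is bounded and the Neumann conditions remove the
reflection terms. So \eqref{eq:identify} holds on the span of the $e_j$. This
span is dense in $\cD$ for the graph norm, which dominates the $H^1$-norm, and
hence it is uniformly dense in $C([0,1])$. Both sides of \eqref{eq:identify}
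are continuous under uniform convergence of $f$, the right side by
\eqref{eq:smoothing}. This proves \eqref{eq:identify}.

\subsection{Proof of Proposition \ref{prop:key}}

By the second bound in \eqref{eq:smoothing} and the Riesz representation
theorem, for each $y\in[0,1]$ there is $k_t^y\in L^2(\mu)$ with
\[
T_tf(y)=\langle f,k_t^y\rangle\quad\text{for all }f\in L^2,
\qquad\|k_t^y\|\lesssim t^{-1/4}.
\]
Since $\langle f,k_{t+s}^y\rangle=\langle T_tf,k_s^y\rangle
=\langle f,T_tk_s^y\rangle$, we have $k_{t+s}^y=T_tk_s^y$. In particular
$k_t^y=T_{t/2}k_{t/2}^y\in\cD$. Evaluating this at $x$, and applying the first
bound in \eqref{eq:smoothing}, we obtain
\begin{equation}\label{eq:k}
k_t^y(x)=\langle k_{t/2}^y,k_{t/2}^x\rangle,\qquad
\|k_t^y\|_{H^1}\lesssim t^{-1/2}\,t^{-1/4}=t^{-3/4}.
\end{equation}
Thus $k_t^y(x)$ is symmetric in $(x,y)$ and $\frac12$-H\"older in each of these
variables, with a constant $\lesssim t^{-3/4}$. It is continuous in $t$ because
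$k_{t+s}^y=T_tk_s^y$, and so it is jointly continuous.

By \eqref{eq:identify}, the law of $X_t$ given $X_0=x$ has the density
\[
p_t(x,y)=k_t^x(y)\mu(y)=k_t^y(x)\mu(y),
\]
and therefore $P_t=T_t$ on $L^2$. This gives every assertion of the proposition
except positivity. The law of $X_t$ is equivalent to that of reflected Brownian
motion (Section \ref{sec:model}), and hence to Lebesgue measure. So for every
$t$ and $x$ we have $k_t^x>0$ almost everywhere. The identity in \eqref{eq:k}
then shows that $k_t^y(x)>0$ for all $x$ and $y$.\qed

\begin{thebibliography}{99}

\bibitem{Curtiss} J. H. Curtiss. A note on the theory of moment generating
functions. \emph{Ann. Math. Statist.} 13 (1942), 430--433.

\bibitem{DF} D. Dacunha-Castelle and D. Florens-Zmirou. Estimation of the
coefficients of a diffusion from discrete observations. \emph{Stochastics} 19
(1986), 263--284.

\bibitem{Davies} E. B. Davies. \emph{Heat Kernels and Spectral Theory}.
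Cambridge University Press, 1989.

\bibitem{Friedman} A. Friedman. \emph{Partial Differential Equations of
Parabolic Type}. Prentice-Hall, 1964.

\bibitem{GW} M. Giordano and S. Wang. Statistical algorithms for low-frequency
diffusion data: a PDE approach. arXiv:2405.01372.

\bibitem{Gobet} E. Gobet. LAN property for ergodic diffusions with discrete
observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002),
711--737.

\bibitem{GHR} E. Gobet, M. Hoffmann and M. Rei\ss. Nonparametric estimation of
scalar diffusions based on low frequency data. \emph{Ann. Statist.} 32 (2004),
2223--2253.

\bibitem{JS} T. Jakubowski and K. Szczypkowski. Estimates of gradient
perturbation series. arXiv:1110.1672.

\bibitem{KS} I. Karatzas and S. E. Shreve. \emph{Brownian Motion and Stochastic
Calculus}, 2nd ed. Springer, 1991.

\bibitem{KLP} P. Koltai, H. C. Lie and M. Plonka. Fr\'echet differentiable
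drift dependence of Perron--Frobenius and Koopman operators for
non-deterministic dynamics. arXiv:1805.06719.

\bibitem{KKM} V. Konakov, A. Kozhina and S. Menozzi. Stability of densities for
perturbed diffusions and Markov chains. arXiv:1506.08758.

\bibitem{LY} L. Le Cam and G. L. Yang. \emph{Asymptotics in Statistics: Some
Basic Concepts}, 2nd ed. Springer, 2000.

\bibitem{Nash} J. Nash. Continuity of solutions of parabolic and elliptic
equations. \emph{Amer. J. Math.} 80 (1958), 931--954.

\bibitem{Nickl} R. Nickl. Consistent inference for diffusions from low
frequency measurements. arXiv:2210.13008.

\bibitem{NS} R. Nickl and J. S\"ohl. Nonparametric Bayesian posterior
contraction rates for discretely observed scalar diffusions. \emph{Ann.
Statist.} 45 (2017), 1664--1693.

\bibitem{Phillips} R. S. Phillips. Perturbation theory for semi-groups of
linear operators. \emph{Trans. Amer. Math. Soc.} 74 (1953), 199--221.

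\bibitem{Teschl} G. Teschl. \emph{Mathematical Methods in Quantum Mechanics},
2nd ed. American Mathematical Society, 2014.

\bibitem{Wang} S. Wang. The nonparametric LAN expansion for discretely observed
diffusions. \emph{Electron. J. Stat.} 13 (2019), 1329--1358. arXiv:1802.02009.

\end{thebibliography}
\end{document}
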